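\documentclass{llncs}
\usepackage{latexsym,amsmath,amssymb}
\usepackage[all]{xy}

\def\mf{\models_{\mathrm{fin}}}
\def\cH{\mathcal{H}}
\def\cD{\mathcal{D}}
\def\cN{\mathcal{N}}
\def\goal{\mathit{goal}}
\def\sy#1{\mathsf{#1}}

\begin{document}
\pagestyle{plain}

\title{Implication of Functional and Inclusion Dependencies,\\
Classified by Reference Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We classify finite and unrestricted implication for standard functional and
inclusion dependencies over every fixed rooted graph of references between
relations. Depending on a simple condition on the graph, both problems are in
PTIME, EXPTIME-complete, EXPSPACE-complete or undecidable. In particular, they
are decidable with one inclusion dependency and undecidable with two.
\end{abstract}

Toman and Weddell \cite{TW14} proved finite implication undecidable for the
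description logic $\mathcal{DLFD}$. Their reduction is driven by cycles of
references: finiteness makes injective references on a cycle bijective, and
functional dependencies then arrange them in a torus. Since real schemas
contain cycles, one would like to know which patterns of references still
permit reasoning. We answer this question for the standard relational
constraints, functional dependencies (FDs) and inclusion dependencies (INDs).
As usual, neither side of an IND may repeat an attribute.

Draw an edge $R\to S$ for each IND from $R$ to $S$, and keep the part $G$ of
this graph that is reachable from the relation $P$ about which the question is
posed. Fix $G$, and leave the attributes, the attribute lists of the INDs and
the FDs arbitrary. Call $G$ \emph{tame} if it has exactly one cycle and any two
distinct paths from $P$ to the same vertex run together until they have reached
that cycle. We show that finite and unrestricted implication are both
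\begin{itemize}
\item in PTIME if $G$ has no cycle;
\item EXPTIME-complete if $G$ is tame and has as many edges as vertices;
\item EXPSPACE-complete if $G$ is tame and has more edges than vertices;
\item undecidable in every other case.
\end{itemize}
Figure~\ref{f:graphs} gives examples. The reason for the boundary is as
follows. A cycle generates a sequence of tuples, and FDs can serve that
sequence as a memory. To simulate a machine one must also single out an initial
tuple. Over a tame graph, however, an equality forced at one turn of the cycle
is forced at all later turns, and such equalities stabilize.

\begin{figure}[t]
\hrule
\begin{center}
\tabcolsep=8pt
\begin{tabular}{cccc}
&&&\\[4mm]
{$\xymatrix{P\ar@(ul,ur)[]}$} &
{$\xymatrix{P\ar@(ul,ur)[]\ar@<.6ex>[r]\ar@<-.6ex>[r]&\bullet}$} &
{$\xymatrix{P\ar@<.6ex>[r]\ar@<-.6ex>[r]&\bullet\ar@(ul,ur)[]}$} &
{$\xymatrix{P\ar@(ul,dl)[]\ar@(ur,dr)[]}$}\\[4mm]
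EXPTIME & EXPSPACE & undecidable & undecidable
\end{tabular}
\end{center}
\hrule
\caption{\sc Four Reference Graphs with Root $P$.}\label{f:graphs}
\end{figure}

Without restrictions, both problems are undecidable \cite{CV85,Mi83}, and they
differ already for one FD and one IND \cite{CFP84}. Decidability in the acyclic
case is classical \cite{AHV95,CK84}. The decidable classes with cycles that we
know of all restrict the form of the dependencies. They include unary INDs
\cite{CKV90}, typed INDs with acyclic FDs \cite{CK84}, proper circular INDs
\cite{LL99} and, for unrestricted reasoning, key-based and non-key-conflicting
INDs \cite{JK84,CLR03}; see \cite{HKL21} for a recent account of the area. Our
upper bounds need no such restriction.

\section{Preliminaries}\label{s:def}

\begin{definition}[Dependencies]
A \emph{database} assigns to each relation name a possibly infinite set of
tuples over its attributes. It satisfies the FD $R:X\to Y$ if any two tuples of
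$R$ that agree on $X$ agree on $Y$. It satisfies the IND
$R[A_1\ldots A_k]\subseteq S[B_1\ldots B_k]$, in which neither list repeats an
attribute, if every $t\in R$ has a \emph{witness} $t'\in S$ with
$t[A_i]=t'[B_i]$ for all $i$. We write $\Sigma\models\sigma$ if every database
satisfying the finite set $\Sigma$ of dependencies satisfies $\sigma$, and
$\Sigma\mf\sigma$ if every finite one does.
\end{definition}

\begin{definition}[Reference Graphs]
A \emph{graph} is a finite directed multigraph, possibly with loops, with a
root $P$ from which every vertex is reachable. An instance $(\Sigma,\sigma)$ is
\emph{over} $G$ if its relation names are the vertices of $G$, its INDs
correspond one-to-one to the edges, and $\sigma$ is an FD on $P$ or an IND with
$P$ on its left.

Paths and cycles are directed. Paths may repeat vertices, but cycles may not. A
graph is \emph{tame} if it has exactly one cycle and any two distinct paths
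from $P$ to the same vertex have a common, possibly empty, prefix that ends on
the cycle. It is \emph{wild} if it has a cycle and is not tame.
\end{definition}
Requiring reachability loses nothing, because a counterexample remains one when
the relations unreachable from $P$ are emptied.

\paragraph{Spanning trees.}
Suppose that $G$ has a cycle and that its cycles are pairwise vertex-disjoint.
Choose a cycle from which no other is reachable. Let $\alpha$ be a shortest
path from $P$ to it, $R$ the end of $\alpha$, $\gamma$ the cycle read from $R$,
and $c$ the last edge of $\gamma$. Let $\cD$ be the set of vertices reachable
from $R$. It meets $\alpha$ only in $R$. So $\alpha\gamma$ without $c$ extends
to a spanning tree, directed away from $P$, whose subtree at $R$ has vertex set
$\cD$. Call the non-tree edges other than $c$ \emph{extra}. There is no extra
edge exactly when $G$ has as many edges as vertices.

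If no extra edge starts outside $\cD$, then $G$ is tame. Indeed, all cycles
then lie in $\cD$, so $\gamma$ is the only one. Moreover, a path from $P$
either starts with $\alpha$ or is the tree path to a vertex outside $\cD$.

\paragraph{Streams.}
Fix $\ell\ge1$. A \emph{stream} $X$ consists of attributes
$X_0,\ldots,X_\ell$, and a \emph{wheel} $W$ of length $p$ of attributes
$W_0,\ldots,W_{p-1}$. The \emph{shift} for a family of streams and wheels is
the single IND
\[
R[\cdots X_1\ldots X_\ell\cdots W_1\ldots W_{p-1}W_0\cdots]\subseteq
R[\cdots X_0\ldots X_{\ell-1}\cdots W_0\ldots W_{p-1}\cdots].
\]
If it holds, each tuple $t_0$ starts a \emph{run} $t_0,t_1,\ldots$ of
successive witnesses. Writing $X(n)=t_n[X_0]$, we have $t_n[X_i]=X(n+i)$, and
for a wheel also $W(n+p)=W(n)$. Conversely, take eventually periodic sequences
for the streams and $p$-periodic ones for the wheels of length $p$. Their
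\emph{windows} $t_n$ form a finite relation that satisfies the shift.

To \emph{install} the shift in a graph as above, give all vertices the same
attributes, let every tree edge copy all of them, and let $c$ carry the two
lists of the shift. In any model, every relation then contains $P$, every
relation in $\cD$ contains $R$, and $R$ satisfies the shift.

When a period $N$ is understood, $[n]_\theta$ denotes the class of
$n\in\mathbb N$ after identifying every $m\ge\theta$ with $m+N$.

\medskip
Two elementary facts are used throughout. The first allows us, in particular,
to ignore unneeded vertices and edges in a reduction.

\begin{lemma}\label{l:imm}
Let $H\to G$ be a root-preserving graph homomorphism under which distinct edges
with the same image have distinct sources and distinct targets. An instance
over $H$ in which $\sigma$ is an FD can be translated in polynomial time into
one over $G$ with the same answers to $\models$ and to $\mf$.
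\end{lemma}
\begin{proof}
Give each vertex of $G$ the disjoint union of the attributes of its preimages,
and a new attribute $O_e$ for each edge $e$ of $G$. Keep the FDs and $\sigma$.
Let $e$ carry the concatenation of $[O_e]\subseteq[O_e]$ with the INDs of its
preimages. By hypothesis, no list repeats an attribute.

Projections turn a counterexample over $G$ into one over $H$. In a
counterexample over $H$, all relations are nonempty. Assign to each vertex of
$G$ the Cartesian product of the relations of its preimages, with all $O_e$
constant. The INDs hold because the preimages of an edge need witnesses in
different factors. Both constructions preserve finiteness.\qed
\end{proof}

A set $Z$ of values is \emph{closed} in a model of $\Sigma$ if
$t[X]\subseteq Z$ implies $t[Y]\subseteq Z$ for every FD $S:X\to Y$ in $\Sigma$
and every $t\in S$.

\begin{lemma}\label{l:double}
Suppose a model of $\Sigma$ has a closed set $Z$ and a tuple $t\in P$ with
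$t[X]\subseteq Z$ and $t[B]\notin Z$. Then some model of $\Sigma$ of at most
twice the size violates $P:X\to B$.
\end{lemma}
\begin{proof}
Add a copy of the model in which the values outside $Z$ are replaced by new
ones. The INDs hold, and $t$ and its copy violate $P:X\to B$. Consider an FD
$X'\to Y'$ of $\Sigma$ and a tuple $s$ that agrees on $X'$ with the copy of
$s'$. Then $s[X']=s'[X']\subseteq Z$, so $s[Y']=s'[Y']\subseteq Z$, and $s$
agrees with that copy on $Y'$.\qed
\end{proof}

\section{Undecidability}\label{s:undec}

We simulate a deterministic two-counter machine started in state $q_0$ with
both counters $0$. From the state $q$ and the tests
$z_1,z_2\in\{\sy{zero},\sy{pos}\}$, it obtains its next state
$\delta_0(q,z_1,z_2)$ and an operation
$\delta_i(q,z_1,z_2)\in\{\sy{inc},\sy{dec},\sy{nop}\}$ for counter $i=1,2$.
Decrementing $0$ gives $0$. In the states $\sy{acc}$ and $\sy{rej}$ the
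configuration no longer changes. Since these machines simulate Turing machines
\cite{Mi67}, no decidable set contains all accepting machines and no rejecting
one.

Let $G$ be wild, and assume at first that its cycles are disjoint. The
construction has three steps.
\begin{enumerate}
\item \emph{Describe the computation by equations.}
Each variable $x$ denotes a sequence $x(0),x(1),\ldots$, and $x'$ denotes its
next value. The variables are $s,r_1,r_2$ and some \emph{constants}, that is,
variables subject to $x'=x$. The constants are the states, tests and
operations, and $\sy{test}$, $\sy{out}$, $\sy d_0$, $\sy d_1$, $\sy d_2$,
$\sy o$, $\sy a$, $\sy b$. There is one binary operation, associated to the
left. We require $s=q_0$ and $r_1=r_2=\sy o$ initially, and the following at
all times, for $i=1,2$, $j=0,1,2$ and all $q,z_1,z_2$:
\begin{gather*}
\sy{test}\cdot\sy o=\sy{zero},\qquad \sy{dec}\cdot\sy o=\sy o,\qquad
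\sy d_j\cdot q\cdot z_1\cdot z_2=\delta_j(q,z_1,z_2),\\
\sy{nop}\cdot r_i=r_i,\qquad \sy{dec}\cdot(\sy{inc}\cdot r_i)=r_i,\qquad
\sy{test}\cdot(\sy{inc}\cdot r_i)=\sy{pos},\\
s'=\sy d_0\cdot s\cdot(\sy{test}\cdot r_1)\cdot(\sy{test}\cdot r_2),\\
r_i'=\sy d_i\cdot s\cdot(\sy{test}\cdot r_1)\cdot(\sy{test}\cdot r_2)\cdot r_i,\\
\sy{out}\cdot s=\sy a,\qquad \sy{out}\cdot\sy{acc}=\sy b.
\end{gather*}
Name the subterms by further variables. This leaves \emph{products}
$x\cdot y=z$, \emph{transfers} $x'=y$ and \emph{initial conditions} $x=y$.
Every variable occurs in a product.

\item \emph{Lay the products out along a stream.}
Number them $0,\ldots,m-1$, and put $k=5m$ and $\ell=2k$. If product $i$ is
$x\cdot y=z$, say that the positions $5i$, $5i+1$, $5i+3$ \emph{hold} $x$, $y$,
$z$, respectively. Take two streams $A,B$ and the FDs
\begin{equation}\label{e:fds}
R:B_0\to B_kA_0,\qquad R:A_0A_1\to A_3.
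\end{equation}
Call a tuple a \emph{seed} if, whenever $i$ holds $x$ and $j$ holds $y$, it has
\[
\begin{array}{ll}
B_i=B_j&\quad\text{if $x$ and $y$ are the same variable,}\\
B_{k+i}=B_j&\quad\text{if $x'=y$ is a transfer,}\\
A_i=A_j&\quad\text{if $x=y$ is an initial condition.}
\end{array}
\]

\item \emph{Force the tuples of $P$ to be seeds.}
Let $\bar X$ list the stream attributes. Choose a permutation $\pi$ of them
whose orbits are the classes generated by the seed equalities. Install the
shift in $G$, with one more attribute $K$. Since $G$ is wild, some extra edge
$e$ leads from a vertex $S_0\notin\cD$ to a vertex $S$. Add
\[
S_0[K\,\pi(\bar X)]\subseteq S[K\,\bar X],\qquad S:K\to\bar X.
\]
That FDs and INDs can force equalities within a tuple was observed in
\cite{CFP84}.
\end{enumerate}
Let $\Sigma$ be the result. Let $\sigma$ be $P:A_{i_a}\to A_{i_b}$, where $i_a$
holds $\sy a$ and $i_b$ holds $\sy b$.

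\paragraph{If the machine accepts, then $\Sigma\models\sigma$.}
A tuple $t\in P$ lies in $S_0$ and in $S$. Its witness along $e$ agrees with it
on $K$, so $t[\pi(\bar X)]=t[\bar X]$ and $t$ is a seed. Consider a run from
$t$ in $R$. By the first FD in (\ref{e:fds}), $B(i)=B(j)$ implies
$A(i+\tau k)=A(j+\tau k)$ for all $\tau\ge0$. Hence $x(\tau)=A(i+\tau k)$,
where $i$ holds $x$, is well defined and satisfies the transfers and initial
conditions. By the second FD, some binary operation satisfies all products at
all times.

Put $\bar0=\sy o$ and $\overline{n+1}=\sy{inc}\cdot\bar n$. We claim that
$(s,r_1,r_2)$ has the value $(q,\bar n_1,\bar n_2)$ whenever the machine is in
configuration $(q,n_1,n_2)$. Assume this up to the present time. If $n_i>0$,
counter $i$ held $n_i-1$ earlier, and the equations for that time give
$\sy{dec}\cdot\bar n_i=\overline{n_i-1}$ and
$\sy{test}\cdot\bar n_i=\sy{pos}$. With the equations for $\sy o$ and
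$\sy{nop}$, all tests and operations thus act correctly on $\bar n_i$. So the
claim holds at the next time too.

Eventually $s=\sy{acc}$, whence $\sy a=\sy b$. Thus $t[A_{i_a}]=t[A_{i_b}]$ for
every $t\in P$, and $\sigma$ holds.

\paragraph{If the machine rejects, then $\Sigma\not\mf\sigma$.}
Take the intended solution of the equations. In it, $\sy o$ is the number $0$,
the other constants are distinct symbols, and the counters hold numbers. The
terms $\sy d_j\cdot q$ and $\sy d_j\cdot q\cdot z_1$ denote themselves, and
$\sy{out}\cdot q$ is $\sy b$ for $q=\sy{acc}$ and $\sy a$ otherwise. This
solution is constant from some time $\tau_0$ on, and $\sy a$ is never an
argument of a product.

Put $A(i+\tau k)=x(\tau)$ if $i$ holds $x$. At the remaining positions, those
with $n\equiv2,4\pmod 5$, let $A(n)$ be the \emph{stamp} $[n]_{\tau_0k}$ for
the period $k$. Let $B(n)$ be the sequence $(A(n),A(n+k),A(n+2k),\ldots)$. We
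regard stamps and sequences as new values.

Both streams are eventually periodic, the window $t_0$ is a seed, and the first
FD in (\ref{e:fds}) holds. For the second, note that $(A(n),A(n+1))$ contains a
stamp unless $5\mid n$. If there is a stamp, it determines $A(n+3)$. Otherwise
$A(n+3)=A(n)\cdot A(n+1)$.

Give each window its own new value for $K$. Put all windows into the relations
in $\cD$, and only $t_0$ into the others. This is a finite model of $\Sigma$:
the IND on $e$ holds because $S_0$ contains only the seed. No tuple has the
value $\sy a$ throughout the left side of an FD of $\Sigma$, so $\{\sy a\}$ is
closed. Lemma~\ref{l:double} now gives a finite counterexample.

\paragraph{Cycles that meet.}
If two cycles of $G$ share a vertex, some vertex has two distinct incoming
edges that lie on cycles. Let $\gamma_1$ and $\gamma_2$ be such cycles, read
from that vertex and ending with those edges. Build a graph $H$ from fresh
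copies of
\begin{itemize}
\item a shortest path from $P$ to $\gamma_1$;
\item the cycle $\gamma_1$, attached at the end of this path;
\item the suffix of $\gamma_2$ starting with the first edge at which it differs
from $\gamma_1$, attached at the corresponding vertex of that cycle;
\item the cycle $\gamma_1$ again, attached at the end of this suffix.
\end{itemize}
Then $H$ has two disjoint cycles, so the reduction applies to $H$. The natural
map $H\to G$ satisfies the hypothesis of Lemma~\ref{l:imm}. We have proved the
following.

\begin{theorem}\label{t:undec}
Over every wild graph, finite and unrestricted implication are undecidable,
even when $\sigma$ is an FD and $\Sigma$ contains only three FDs.
\end{theorem}

\section{Decidability}\label{s:dec}

Assume that each FD has one attribute on its right. We express implication by
an infinite Horn theory, bound the equalities that the theory derives over a
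tame graph, and then evaluate it with finite automata.

\paragraph{The Horn theory.}
This step is a form of the chase, close to the graph-theoretic method of
\cite{CK84}. A \emph{cell} is a pair $(w,A)$, where $w$ is a path from $P$ and
$A$ is an attribute of the relation at which $w$ ends. The propositional theory
$\cH$ has atoms $\xi\equiv\eta$ and $Z(\xi)$ for cells $\xi,\eta$, and an atom
$\goal$. Its clauses are the following, for all paths $w,w'$ that end at the
appropriate relations.
\begin{enumerate}
\item[(H1)] $\equiv$ is an equivalence, and
$Z(\xi)\wedge\xi\equiv\eta\to Z(\eta)$.
\item[(H2)] $(w,A_i)\equiv(we,B_i)$ if the edge $e$ carries
$[A_1\ldots A_k]\subseteq[B_1\ldots B_k]$.
\item[(H3)] $\bigwedge_{A\in X}(w,A)\equiv(w',A)\to(w,B)\equiv(w',B)$ for each
FD $X\to B$ in $\Sigma$.
\item[(H4)] $\bigwedge_{A\in X}Z(w,A)\to Z(w,B)$ for each FD $X\to B$ in
$\Sigma$.
\item[(H5)] If $\sigma$ is $P:X\to B$, the facts $Z(\varepsilon,A)$ for
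$A\in X$, and $Z(\varepsilon,B)\to\goal$. If $\sigma$ is
$P[A_1\ldots A_k]\subseteq S[B_1\ldots B_k]$, the clauses
$\bigwedge_i(\varepsilon,A_i)\equiv(w,B_i)\to\goal$.
\end{enumerate}
For tame $G$, let $\cH_N$ be $\cH$ together with all facts
$(\alpha\gamma^Nw,A)\equiv(\alpha\gamma^{2N}w,A)$, where $w$ is a path from
$R$. Let $\cN$ be any set of positive integers that contains a multiple of
every positive integer.

\begin{lemma}\label{l:horn}
$\Sigma\models\sigma$ iff $\cH\vdash\goal$. For tame $G$, $\Sigma\mf\sigma$ iff
$\cH_N\vdash\goal$ for all $N\in\cN$.
\end{lemma}
\begin{proof}
Let $t,t'\in P$ violate $\sigma$ in a model of $\Sigma$, with $t=t'$ if
$\sigma$ is an IND. Choose a witness function for each edge. Following these
functions from $t$, and from $t'$, gives two assignments of values to cells.
Make $\xi\equiv\eta$ true if each assignment gives $\xi$ and $\eta$ the same
value. Make $Z(\xi)$ true if the two assignments agree at $\xi$, and make
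$\goal$ false. This satisfies $\cH$. If the model is finite, the function that
$\gamma$ induces on $R$ has an idempotent power. So $\gamma^N$ and
$\gamma^{2N}$ induce the same function for some $N\in\cN$, and $\cH_N$ is
satisfied.

Conversely, suppose $\goal$ is false in the least model of $\cH$ or of $\cH_N$.
For each path $w$, form the tuple whose $A$-value is the $\equiv$-class of
$(w,A)$. By (H2) and (H3) these tuples satisfy $\Sigma$, and in the case of
$\cH_N$ there are finitely many. If $\sigma$ is an IND, it fails by (H5). If
$\sigma$ is an FD, the classes satisfying $Z$ form a closed set by (H4), and
Lemma~\ref{l:double} applies.\qed
\end{proof}

For a fixed acyclic $G$, the theory $\cH$ has polynomial size and the
counterexample just built is finite. Both problems then coincide and are in
PTIME. From now on, $G$ is a fixed tame graph.

\paragraph{Periodic form.}
By tameness, each vertex outside $\cD$ is the end of exactly one path from $P$,
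and every path from $P$ into $\cD$ starts with $\alpha$. A path of the second
kind is uniquely of the form $\alpha\gamma^n\beta$, where $\beta$ does not
start with $\gamma$. Such a $\beta$ repeats no vertex, because a path that
leaves the only cycle cannot return to it. The set $V$ of all pairs
$v=(\beta,A)$ therefore has linear size. Write $(v,n)$ for the cell
$(\alpha\gamma^n\beta,A)$, and call $n$ its \emph{time}.

The paths ending outside $\cD$, together with $\alpha$, form a finite tree.
Along each edge of this tree, (H2) is a partial one-to-one matching of cells,
since IND lists have no repetitions. Each class generated by these matchings
thus contains at most one cell of each path. Replace the class by a single
cell: by its cell of the path $\alpha$, which has the form $(v,0)$, if there is
one, and by a new \emph{isolated} cell otherwise.

The instances of (H2) in this tree, and of (H3) outside $\cD$, now have trivial
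conclusions. The remaining instances of (H2) are \emph{links}
\[
(u,n)\equiv(v,n+d)\qquad\text{for all }n\ge0,
\]
given by finitely many triples $(u,v,d)$ with $d\in\{0,1\}$. The remaining
instances of (H3) come from finitely many \emph{rules}
\[
\bigwedge_{i=1}^{k}(u_i,n)\equiv(v_i,m)\to(u_0,n)\equiv(v_0,m)
\qquad\text{for all }n,m\ge0.
\]
If $G$ has no extra edge, each $\beta$ is a tree path and is determined by its
end. In that case $u_0=v_0$ in every rule.

\paragraph{Stabilization.}
Given a translation-invariant equivalence $\approx$ on $V\times\mathbb Z$, call
$v$ and its cells \emph{periodic} if $(v,0)\approx(v,d)$ for some $d\ne0$, and
\emph{free} otherwise. Equivalent cells are of the same kind. For free $u$ and
any $v$, there is at most one $d$ with $(u,0)\approx(v,d)$.

\begin{lemma}\label{l:stab}
In exponential time one can compute such an equivalence and positive integers
$h,L,T\le2^{|V|^{O(1)}}$ with the following properties.
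\begin{enumerate}
\item[(a)] $\approx$ satisfies the links and rules for all $n,m\in\mathbb Z$.
\item[(b)] If $u$ is free and $(u,0)\approx(v,d)$, then $|d|\le h$.
\item[(c)] If $v$ is periodic, then $(v,0)\approx(v,L)$, and
$\cH\vdash(v,n)\equiv(v,n+L)$ for all $n\ge T$.
\item[(d)] If $G$ has no extra edge, then $h=|V|$.
\end{enumerate}
\end{lemma}
\begin{proof}
We grow a set $E$ of triples, starting with the links. View $(u,v,d)$ as an
edge of weight $d$ from $u$ to $v$ that may also be traversed backwards with
weight $-d$. Put $(u,n)\approx(v,m)$ if some walk from $u$ to $v$ has weight
$m-n$. This can be tested using a spanning forest and greatest common divisors.

We maintain (b) and the first half of (c). Initially they hold with $h=|V|$ and
$L=|V|!$, because a periodic component contains a simple closed walk of nonzero
weight. As long as a rule fails at some pair of times, which we may take to be
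$(0,d)$, proceed as follows.
\begin{itemize}
\item If some premise involves free cells, then $|d|\le h$. Add
$(u_0,v_0,d)$. If $u_0$ or $v_0$ was periodic, the invariants persist. If they
were free and in different components, replace $h$ by $3h$. If they were free
and in the same component, that component acquires a positive period of at most
$2h$; multiply $L$ by this period.
\item Otherwise the premises also hold at $(0,d')$ for all
$d'\equiv d\pmod L$. Choose such a $d'$ with $0\le d'<L$, and add
$(u_0,v_0,d')$ and $(u_0,v_0,d'+L)$. The resulting component has period $L$, so
the failure is repaired and the invariants persist.
\end{itemize}
The numbers $h$ and $L$ change only when the number of free components drops,
hence at most $|V|$ times. So $h\le h^*=3^{|V|}|V|$ and
$L\le L^*=|V|!\,(2h^*)^{|V|}$, and all weights are at most $b=2L^*$ in absolute
value. Every step adds a new triple, so there are at most $|V|^2(2b+1)$ steps.
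Failures need only be sought among $|d|\le b$. This gives (a), (b) and the time
bound. If there is no extra edge, components never merge, which gives (d).

For the second half of (c), say that $E$ is \emph{valid from} $\theta$ if $\cH$
derives $(u,n)\equiv(v,n+d)$ whenever $(u,v,d)\in E$ and $n,n+d\ge\theta$. We
claim that in this case
\[
(u,n)\approx(v,m)\ \text{ and }\ n,m\ge\theta+3|V|b
\quad\text{imply}\quad\cH\vdash(u,n)\equiv(v,m).
\]
Indeed, $m-n$ is the weight of a simple path from $u$ to $v$ plus a sum of
weights of simple closed walks in the component. Each summand is also the
weight of a closed walk at $u$ with at most $2|V|$ edges. Starting at time $n$,
traverse first those of positive weight, then those of negative weight, and
finally the simple path. Between these pieces the time is at least
$\min(n,m)-|V|b$, and within a piece it drops by at most $2|V|b$ more. It never
falls below $\theta$, which proves the claim.

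The links are valid from $0$. The premises of a rule hold in $\approx$ whenever
its conclusion is added. By the claim, each step therefore raises the threshold
of validity by at most $3|V|b$. A final application of the claim gives (c) with
$T=3|V|b\,(|V|^2(2b+1)+1)$.\qed
\end{proof}

\paragraph{Local form.}
Put $r=2h+1$, and let $\cN$ consist of the multiples of $L$ greater than
$T+4r$. For $N\in\cN$, write $(u,n)\approx_N(v,m)$ if $(u,n)\approx(v,m+jN)$
for some $j\in\mathbb Z$. Isolated cells are related only to themselves.

The equivalence $\approx_N$ satisfies the rules. To see this, suppose the
premises of a rule hold in $\approx_N$ at $(n,m)$. Each free premise holds in
$\approx$ at a pair $(0,d_i)$ with $|d_i|\le h$ and $d_i\equiv m-n\pmod N$.
Since $N>2h$, these $d_i$ have a common value $d$; put $d=m-n$ if there are
none. The periodic premises hold in $\approx$ at $(0,d)$ because $L\mid N$. By
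(a), so does the conclusion, which therefore holds in $\approx_N$ at $(n,m)$.

It follows that $\cH_N$ derives $\xi\equiv\eta$ only if $\xi\approx_N\eta$.
Delete all clauses that contain any other $\equiv$-atom. Then identify $(v,n)$
with $(v,n+N)$ for $n\ge N$ and, for periodic $v$, with $(v,n+L)$ for $n\ge T$.
The identified cells are provably equivalent, so by (H1) the derivability of
$\goal$ is unchanged. Call the result $\cH'_N$.

An atom of $\cH'_N$ is \emph{local} if it mentions a free cell, and
\emph{global} otherwise. The global atoms include $\goal$. They are
exponentially many and do not depend on $N$. The same is true of the clauses
that contain only global atoms.

Place each local atom at the time of its first cell, modulo $N$. Position $j$
has just two cells for each free $v$, namely $(v,j)$ and $(v,j+N)$. Each of
them is $\approx_N$-related to at most $2|V|$ cells, at relative positions that
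do not depend on $j$ or $N$. An assignment to the local atoms is therefore a
circular word of length $N$ whose letters have $O(|V|^2)$ bits.

By (b), all times in a clause that contains a local atom lie, modulo $N$, in a
block of $r$ consecutive positions. Write the local atoms of these clauses
relative to the block. If the block starts at $j$ with $T\le j\le N-r$, its
clauses depend only on $j$ modulo $L$. Otherwise they depend only on the signed
distance of the block from position $0$. In neither case do they depend on $N$.

\paragraph{The algorithm.}
Let $\Gamma$ be a set of global atoms and $g\notin\Gamma$ another global atom.
Call $g$ \emph{avoidable} if, for some $N\in\cN$, there is a set $I$ of local
atoms such that $\Gamma\cup I$ satisfies all clauses of $\cH'_N$ whose head is
local or is $g$. Start with $\Gamma=\emptyset$, and add unavoidable atoms one
at a time for as long as possible. We claim that the final $\Gamma$ consists of
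exactly the global atoms derivable in every $\cH'_N$.

Suppose that all atoms in $\Gamma$ have this property and that $g$ is
unavoidable. For any $N$, let $I$ be the least set that, together with
$\Gamma$, satisfies the clauses with local heads. Its atoms are derivable, and
some clause with head $g$ has its body in $\Gamma\cup I$. So $g$ has the
property too.

At termination, every global $g\notin\Gamma$ has witnesses $N_g$ and $I_g$. Let
$N\in\cN$ be a common multiple of the $N_g$. The natural map from the cells of
$\cH'_N$ to those of $\cH'_{N_g}$ sends clauses to clauses and fixes the global
atoms. Let $I$ contain the local atoms whose image lies in $I_g$ for every $g$.
If the body of a clause holds in $\Gamma\cup I$, its image holds in each
$\Gamma\cup I_g$. Its head is then either local and in $I$, or global and in
$\Gamma$. So $\Gamma\cup I$ is a model of $\cH'_N$, and the claim follows. By
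Lemma~\ref{l:horn}, $\Sigma\mf\sigma$ iff $\goal\in\Gamma$.

To test avoidability, check the purely global clauses with head $g$ directly.
The others are checked by a finite automaton that reads the word $I$. It stores
the first $r$ and the latest $r$ letters, the position modulo $L$, and the
position itself until that exceeds $T+4r$. It checks each block as it passes,
and checks the blocks that wrap around at the end.

A state of this automaton has $O(r|V|^2+\log L+\log T)$ bits. Nonemptiness can
thus be tested in exponential space, by guessing the word letter by letter and
applying Savitch's theorem. If $G$ has no extra edge, $r$ is polynomial by (d),
and the automaton can be built and searched in exponential time. The algorithm
makes exponentially many such tests.

For unrestricted implication, apply the same procedure to the single theory
$\cH$, with $\approx$ in place of $\approx_N$, identifying only periodic cells.
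The set $I$ is now an infinite word, no block wraps around, and the test asks
whether the automaton has an infinite run. The same bounds apply.

\begin{theorem}\label{t:dec}
Over every fixed tame graph, finite and unrestricted implication are in
EXPSPACE. They are in EXPTIME if the graph has as many edges as vertices.
\end{theorem}

\section{Hardness}\label{s:hard}

Both lower bounds go through a variant of the temporal Horn programs of
\cite{CI88}. A \emph{program} has unary predicates over $\mathbb N$, facts
$Q(i)$, and rules
\[
Q^1(n+i_1)\wedge\cdots\wedge Q^m(n+i_m)\to Q(n+i)\qquad\text{for all }n\ge0.
\]
It may also declare \emph{periods} $Q(n)\leftrightarrow Q(n+p_1\cdots p_m)$,
for distinct primes $p_1,\ldots,p_m$, and \emph{jumps}
$J(n)\leftrightarrow J'(n+2^j)$. No predicate has two of the roles $Q$, $J$,
$J'$ in these declarations. The offsets, the primes and the exponents are
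natural numbers written in unary. The question is whether the program entails
$F(0)$ for a given predicate $F$.

\paragraph{Periods give EXPTIME-hardness.}
Take Boolean circuits $\mathit{init}(z)$ and $\mathit{step}(x,y,z)$ on $k$-bit
strings. Call $z$ \emph{derivable} if $\mathit{init}(z)$ holds, or if
$\mathit{step}(x,y,z)$ holds for some derivable $x$ and $y$. Derivability of
$0^k$ is EXPTIME-hard: let the strings name statements about one or two
adjacent entries of an exponential computation table, and let $0^k$ name
acceptance.

We encode bits by residues, as in \cite{SM73}. Split the first $3k$ primes into
three groups of $k$. Say that $n$ \emph{spells} $(x,y,z)$ if its residues for
the three groups are the bits of $x$, $y$ and $z$. Every triple is spelled by
some $n$.

For $i=0,1$ and each of the primes $p$, the fact $Q_{p,i}(i)$ and the rule
$Q_{p,i}(n)\to Q_{p,i}(n+p)$ provide both literals of each bit. Using rules for
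the gates, we obtain for any circuit $\varphi$ a predicate $[\varphi]$ that
holds, in the least model, exactly where a triple satisfying $\varphi$ is
spelled. Let $M_i$ have as its period the product of the $i$th group, and add
the following rules, with all offsets $0$:
\begin{gather*}
[\mathit{init}]\to M_3,\qquad M_1\wedge M_2\wedge[\mathit{step}]\to M_3,\\
M_3\wedge[x=z]\to M_1,\qquad M_3\wedge[y=z]\to M_2.
\end{gather*}
In the least model, $M_i(n)$ holds iff the residues of $n$ for the $i$th group
are the bits of a derivable string. So $M_3(0)$ is entailed iff $0^k$ is
derivable.

\paragraph{Jumps give EXPSPACE-hardness.}
This is the usual argument for succinct offsets (cf.\ \cite{AH94}). A rule may
now have a head $Q(n+i+2^j)$: derive $J(n+i)$ instead, for a new jump, and add
$J'(n)\to Q(n)$.

Write the computation of a deterministic exponential-space machine as a
sequence of configurations of length $2^k$, each starting with $\#$. Use one
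predicate per symbol. The symbols at $n$, $n+1$, $n+2$ determine the symbol at
$n+1+2^k$, and we say so by rules. Give the first $2^a$ symbols as facts, where
$2^a\le2^k$ is polynomial and covers the input. Add the fact $I_0(0)$ and, for
$j<k$, the rules
\begin{gather*}
I_j(n)\to I_{j+1}(n),\qquad I_j(n)\to I_{j+1}(n+2^j),\qquad
I_0(n)\to\#(n+2^k),\\
I_j(n)\to\mathit{blank}(n+2^j)\quad\text{if }j\ge a.
\end{gather*}
In the least model $I_j$ is the interval $[0,2^j)$, so these rules complete the
first configuration and start the second. Finally, derive $F$ wherever the
accepting state occurs, and add $F(n+1)\to F(n)$. Then $F(0)$ is entailed iff
the machine accepts.

\paragraph{From programs to dependencies.}
Let $G$ be tame. If the program has jumps, assume that $G$ has an extra edge.
Let $\ell\ge1$ bound the numbers in the facts and rules, and let $k$ bound the
exponents.
\begin{enumerate}
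\item \emph{Encode the rules.}
Take a stream for each predicate, and a further stream $U$. Add
$R:U_0\to U_1$ and, for each rule,
$R:U_0Q^1_{i_1}\ldots Q^m_{i_m}\to Q_i$. Let $\sigma$ be $P:X\to F_0$, where
$X$ consists of $U_0$ and the attributes $Q_i$ for the facts $Q(i)$.

\item \emph{Encode the periods.}
Take a wheel $W^p$ of length $p$ for each prime used. For each period add
$R:W^{p_1}_0\ldots W^{p_m}_0\to Q_0$.

\item \emph{Encode the jumps.}
If there are any, use a second relation $S$ and two INDs from $R$ to $S$. The
attributes of $S$ are pairs $\langle A,A'\rangle$ of attributes of $R$. The
first IND sends $A$ to this pair, and the second sends $A'$ to it. Take new
streams $E$ and $A^j,B^j,D^j$ for $1\le j\le k$. Put
$C^0=\langle E_1,E_0\rangle$ and $C^j=\langle A^j_1,D^j_1\rangle$, and add
\begin{align*}
&S:C^{j-1}\to\langle A^j_0,B^j_0\rangle\,\langle B^j_0,D^j_0\rangle
&&\text{for }1\le j\le k,\\
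&S:C^j\to\langle J_0,J'_0\rangle&&\text{for each jump of length }2^j.
\end{align*}
Only the pairs shown are attributes of $S$, so neither IND repeats an
attribute.

\item \emph{Place the result in $G$.}
Without jumps, just install the shift. Otherwise let $e$ be an extra edge, say
from $S_0$ to $S$. The tree path to $S$, and the tree path to $S_0$ followed by
$e$, are distinct. Tameness thus gives $S_0,S\in\cD$. Since $e$ lies on no
cycle, $S$ is neither on $\gamma$ nor on the tree path to $S_0$. Keep only
$\alpha\gamma$, $e$ and these two tree paths. Install the shift on the vertices
other than $S$, and let the two edges into $S$ carry the two INDs of step 3.
The sources of both edges contain $R$ in any model.
\end{enumerate}
Let $\Sigma$ be the result. It has polynomial size.

\paragraph{If $F(0)$ is entailed, then $\Sigma\models\sigma$.}
Consider a run $t_0,t_1,\ldots$ in $R$. Step 2 gives the equality of values
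$Q(n)=Q(n+p_1\cdots p_m)$ for each period.

Let $s_n,s'_n\in S$ be witnesses of $t_n$ for the two INDs of step 3. Say that
an attribute of $S$ has \emph{lag} $d$ if $s_n$ and $s'_{n+d}$ agree on it for
all $n$. An FD passes a lag from its left side to its right side, and $C^0$ has
lag $1$. If $C^{j-1}$ has lag $d$, then $A^j(n)=B^j(n+d)=D^j(n+2d)$ for all
$n$, so $C^j$ has lag $2d$. Hence $C^j$ has lag $2^j$, and $J(n)=J'(n+2^j)$ for
each jump.

Now take runs from two tuples of $P$ that agree on $X$. By induction they agree
on every $U(n)$. Interpret each predicate $Q$ as the set of $n$ at which the
two runs agree on $Q(n)$. This satisfies the facts and rules by step 1, and the
declarations by the equalities just proved. So the two tuples agree on $F_0$.

\paragraph{If $F(0)$ is not entailed, then $\Sigma\not\mf\sigma$.}
Take a model of the program in which $F(0)$ fails. Each constraint concerns an
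interval of bounded length. By repeating the segment between two sufficiently
long and late intervals with equal contents, we may assume that the model has a
period $N$ from some threshold $\theta$ on. Make $N$ a multiple of all the
primes, and put $\theta_j=\theta+k+1-j$. Define values by
\begin{gather*}
U(n)=[n]_{\theta_0},\qquad E(n)=[n]_{\theta_0},\qquad W^p(n)=n\bmod p,\\
D^j(n)=[n]_{\theta_j},\qquad B^j(n)=D^j(n+2^{j-1}),\qquad A^j(n)=D^j(n+2^j).
\end{gather*}
For a predicate with a declared period, let $Q(n)$ be the residue of $n$ modulo
that period. For each jump put $J(n)=J'(n+2^j)$. For all other predicates,
including each $J'$, put $Q(n)=[n]_\theta$. Different streams and wheels use
disjoint copies of these values, except where one is defined from another.

Let every relation other than $S$ consist of the windows $t_n$, and let $S$
consist of their projections $s_n$ and $s'_n$. This database is finite and
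satisfies the INDs. The FDs of step 1 hold because $U(n)$ determines $t_n$, and
those of step 2 hold by the Chinese remainder theorem.

For an FD with left side $C^j$, associate $x=n+2^j$ with $s_n$ and $x=n$ with
$s'_n$. In both kinds of tuple, $C^j$ has the value $[x+1]_{\theta_j}$ if
$j>0$, and $[x]_{\theta_0}$ if $j=0$. Either value determines
$[x]_{\theta_j-1}$. In both kinds of tuple, the attributes on the right have
the values $[x+2^j]_{\theta_{j+1}}$ and $[x]_{\theta_{j+1}}$, or $[x]_\theta$
in the case of a jump. Since $\theta_j-1=\theta_{j+1}\ge\theta$, the FD holds.

Finally, the value $Q(n)$ determines whether the predicate $Q$ is true at $n$,
and it does so consistently for the two predicates of a jump. Let $Z$ consist
of the values of $U$ and the values $Q(n)$ for which $Q$ is true at $n$. It is
closed under the FDs of step 1 because the rules hold. The left sides of the
other FDs never take values in $Z$. Since $t_0[X]\subseteq Z$ and
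$t_0[F_0]\notin Z$, Lemma~\ref{l:double} gives a finite counterexample.

\medskip
Together with Theorems~\ref{t:undec} and~\ref{t:dec} and the remark after
Lemma~\ref{l:horn}, this completes the classification.

\begin{theorem}\label{t:main}
For every fixed rooted graph $G$, finite and unrestricted implication for FDs
and INDs over $G$ are both
\begin{enumerate}
\item in PTIME if $G$ is acyclic;
\item EXPTIME-complete if $G$ is tame and has as many edges as vertices;
\item EXPSPACE-complete if $G$ is tame and has more edges than vertices;
\item undecidable if $G$ is wild.
\end{enumerate}
The lower bounds hold already when $\sigma$ is an FD.
\end{theorem}

The first and last graphs of Figure~\ref{f:graphs} give the threshold in the
number of INDs.

\begin{corollary}
For arbitrary FDs and at most one IND, finite and unrestricted implication are
EXPTIME-complete. For three FDs and two INDs on a single relation, both are
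undecidable.
\end{corollary}

The decidability in this corollary does not extend to query containment. Let
one conjunctive query return the pairs $(t[A_{i_a}],t[A_{i_b}])$ for the seeds
$t\in R$ of Section~\ref{s:undec}, and let a second return those among them
with equal components. Under (\ref{e:fds}) and the shift, the first is
contained in the second if the machine accepts, and containment fails on a
finite database if it rejects. So finite and unrestricted containment are
undecidable under two FDs and one IND.

Theorem~\ref{t:dec} also applies to the typed path functional dependencies of
\cite{IW94}, from which $\mathcal{DLFD}$ descends. Let $d\ge1$ bound the
lengths of their paths. Give each class $C$ an attribute for each feature path
of length at most $d$, with the empty path as a key. For each feature
$f:C\to D$, take the IND $C[fw:|w|<d]\subseteq D[w:|w|<d]$; none is needed if
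$D$ has neither features nor dependencies. By induction on $w$, attribute $w$
identifies the object reached along $w$, so path functional dependencies become
FDs. Their finite implication problem is therefore decidable whenever the
resulting graph is tame. For one class with one recursive feature and any
number of data attributes, it is in EXPTIME.

\end{document}
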